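\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]

\def\e{\varepsilon}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bu{{\bf u}}
\def\bX{{\bf X}}
\newcommand{\Cb}{C_{\rm bsc}}
\newcommand{\Cc}{C_{\rm cau}}
\newcommand{\Co}{C_{\rm om}}
\newcommand{\GV}{R_{\rm GV}}
\newcommand{\LP}{R_{\rm LP}}
\newcommand{\mix}[1]{\mathbin{\square_{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Binary Channels with a Look-Ahead Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study communication against a jammer who may flip $pn$ of $n$ transmitted
bits, $0<p<1/4$, and who sees $\lambda n$ bits beyond the one he is jamming.
The value $\lambda=0$ gives the causal channel, and $\lambda=1$ the classical
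omniscient one. We bound the capacity for every $\lambda$. All bounds have the
same form: the jammer splits his budget between a causal part of the block and
an omniscient part. The omniscient part has relative length $\lambda$ for
probabilistic encoders and $\min\{1,\lambda+4p\}$ for deterministic ones. If the
binary Gilbert--Varshamov bound is tight, our bounds give the exact capacity for
deterministic encoders at all $p$ and $\lambda$, and for probabilistic encoders
at all $\lambda$ when $p\le 0.08$. Without any assumption, look-ahead costs a
probabilistic encoder $\Theta(\lambda)$ in rate for each $p$; the capacity of such
encoders at $p=1/4-\e$, $\e\le\lambda/8$, is of order $\e^2/\lambda$ up to a
logarithmic factor; and the deterministic capacity equals the omniscient one
once $\lambda\ge 1-4p$.
\end{abstract}

\section{Introduction}

Alice sends Bob a codeword $\bx=(x_1,\dots,x_n)$ of $n$ bits. A jammer, Calvin,
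knows their code and may flip up to $pn$ of the bits. The rate at which they can
communicate depends on how much of $\bx$ Calvin has seen when he acts.

An {\em omniscient} Calvin has seen all of it. This is the minimum distance
problem of coding theory, and its optimal rate $\Co(p)$ is unknown. The
Gilbert--Varshamov (GV) bound~\cite{gilbert,varshamov} gives
$\Co(p)\ge 1-H(2p)$, and it is a long-standing question whether this is tight.

A {\em causal} Calvin has seen only $x_1,\dots,x_i$ when he jams $x_i$. Langberg,
Jaggi and Dey~\cite{ljd} introduced the binary causal channel and proved the
upper bound $\min\{1-H(p),(1-4p)^+\}$. Its capacity $\Cc(p)$ under probabilistic
encoding was later determined in~\cite{djls13,cjl}. The two extremes are far
apart. At $p=1/4-\e$ the causal capacity is linear in $\e$, while the omniscient
capacity is quadratic up to a logarithmic factor.

This paper concerns the range between them. We let Calvin see $\lambda n$ bits
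ahead, as would a malicious relay that holds bits in a queue before forwarding
them. His window slides along the whole codeword, so one might expect him to
profit from it many times. We construct codes against which he profits from it
only once. They achieve the rate
\[
\min_{(1-\lambda)p_1+\lambda p_2\le p}
(1-\lambda)\,\Cc(p_1)+\lambda\,\bigl(1-H(2p_2)\bigr).
\]
We also give attacks, valid against all codes, that yield upper bounds of the
same form. Against a deterministic encoder the omniscient part of the block
grows by $4pn$ bits.

These results do not determine the capacity unconditionally. The gap that
remains comes from the gap in the classical problem, and we show that some such
dependence is unavoidable for every $\lambda>0$.

\section{Model}

Throughout, $0<p<1/4$ and $0\le\lambda\le1$. Logarithms are binary, $H$ is the
binary entropy function, and $[i]=\{1,\dots,i\}$. We omit the rounding of message
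counts and block lengths where it plays no role.

\noindent{\bf Alice:} Her message $M$ is uniform on $[2^{Rn}]$. A {\em
deterministic} encoder sends a codeword $\bX$ that is a function of $M$. A {\em
probabilistic} encoder may also use random bits, which neither Bob nor Calvin is
given.

\noindent{\bf Calvin/Channel:} Calvin chooses the output bit $y_i$ from his own
random bits and the input bits $x_j$ with $j\le i+\lfloor\lambda n\rfloor$. The
Hamming distance $d(\bx,\by)$ may never exceed $pn$.

\noindent{\bf Bob:} After receiving all of $\by$, Bob outputs an estimate of $M$.

\noindent{\bf Code parameters:} The error probability of a code is the
probability that this estimate is wrong, maximized over Calvin's strategies.
Following~\cite{ljd}, a rate is {\em weakly achievable} if there are codes of that
rate for all large $n$ with error probability tending to zero. It is {\em
strongly achievable} if the decay is exponential in $n$. The suprema of these
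rates are $C^{\tt w}(p,\lambda)\ge C^{\tt s}(p,\lambda)$ for probabilistic codes,
and $C^{\tt w}_{\rm det}(p,\lambda)\ge C^{\tt s}_{\rm det}(p,\lambda)$ for
deterministic codes.

\section{Related work and our results}

For $\lambda=0$, Dey, Jaggi, Langberg and Sarwate~\cite{djls13} strengthened the
wait-and-push attack of~\cite{ljd} to {\em babble-and-push}. Chen, Jaggi and
Langberg~\cite{cjl} matched the resulting bound with probabilistic codes. For
deterministic codes, Haviv and Langberg~\cite{hl} obtained rates slightly above
the GV bound, and Bassily and Smith~\cite{bs} studied erasures. The area is
surveyed in~\cite{survey}.

Look-ahead has been treated as a small perturbation of the causal model. A
remark in~\cite{cjl} argues that the capacity is continuous at $\lambda=0$,
and~\cite{djls16} notes that the rate $1-2p-\lambda$ is achievable against
erasures. We know of no earlier upper bound that uses a look-ahead
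$0<\lambda<1$.

Our bounds involve five functions on $[0,1/2]$. The first is $\Co(q)$, the
$\liminf$ as $W\to\infty$ of the largest rate of a binary code of length $W$ with
all distances greater than $2qW$. The others are
\begin{align*}
\Cb(q)&=1-H(q),\qquad \GV(q)=1-H(2q),\\
\LP(q)&=H\bigl(\tfrac12-\sqrt{2q(1-2q)}\bigr),\\
\Cc(q)&=\min\{\tau\,\Cb(\bar q):\ \tau\bar q+\tfrac{1-\tau}4\le q\}.
\end{align*}
Here $\tau\in[0,1]$ and $\bar q\in[0,1/2]$, and $\GV,\LP$ are set to zero for
$q\ge1/4$. All five are non-increasing and continuous (for $\Co$, by
shortening), and $\GV\le\Co\le\LP$~\cite{mrrw}. For two of these functions let
\[
(f\mix\lambda g)(p)=\min_{(1-\lambda)p_1+\lambda p_2\le p}
(1-\lambda)f(p_1)+\lambda g(p_2).
\]
This is continuous in $(p,\lambda)$ for $p>0$.

\begin{theorem}[Deterministic encoder]\label{the:det}
Let $\lambda'=\min\{1,\lambda+4p\}$. Then
\begin{align*}
C^{\tt s}_{\rm det}(p,\lambda)&\ge(\Cb\mix{\lambda'}\GV)(p),\\
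C^{\tt w}_{\rm det}(p,\lambda)&\le(\Cb\mix{\lambda'}\Co)(p).
\end{align*}
\end{theorem}

\begin{theorem}[Probabilistic encoder]\label{the:prob}
\begin{align*}
C^{\tt s}(p,\lambda)&\ge(\Cc\mix\lambda\GV)(p),\\
C^{\tt w}(p,\lambda)&\le
\min\{(\Cb\mix\lambda\Co)(p),\,(\Cc\mix\lambda\LP)(p)\}.
\end{align*}
\end{theorem}

At low rates, GV codes can be replaced by optimal codes.

\begin{theorem}[Low rates]\label{the:low}
Let $0<\lambda<1$, $p_2\ge0.245$, and $0<R<\lambda\min\{\Co(p_2),1/2500\}$. If
$p<\frac{1-\lambda}4+\lambda p_2-25R$, then $C^{\tt s}(p,\lambda)\ge R$.
\end{theorem}

The lower bounds of Theorems~\ref{the:det} and~\ref{the:prob} are explicit. The
functions $\Cb$, $\Cc$ and $\GV$ are convex, so Lagrange duality with multiplier
$-4\log z$ gives
\begin{align}
(\Cc\mix\lambda\GV)(p)=\max_{0<z\le1}\Bigl[\,&4p\log z+\lambda\log\tfrac2{1+z^2}
\nonumber\\
{}+(1-\lambda)&\log\min\bigl\{\tfrac2{1+z^4},\tfrac1z\bigr\}\Bigr].
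\label{eq:dual}
\end{align}
Dropping the entry $1/z$ gives the formula for $\Cb\mix\lambda\GV$. The two
entries cross at the root $z_0=0.5436\ldots$ of $z^3+z^2+z=1$. Put
\[
p_0=\tfrac{z_0^4}{1+z_0^4}=0.0803\ldots,\qquad
p_0'=\tfrac{z_0^2}{2+2z_0^2}=0.1140\ldots.
\]
Then $\Cc$ equals $\Cb$ on $[0,p_0]$, and equals $(1-4q)\log(1/z_0)$ on
$[p_0,1/4]$. The value of (\ref{eq:dual}) is
\begin{itemize}
\item $(\Cb\mix\lambda\GV)(p)$ if $p\le(1-\lambda)p_0+\lambda p_0'$;
\item $\lambda\GV(\frac14-\frac\e\lambda)$ if
$p=\frac14-\e\ge\frac{1-\lambda}4+\lambda p_0'$;
\item $\Cc(p)-\kappa\lambda$ in between, where
$\kappa=\log\frac{1+z_0^2}{2z_0}=0.2527\ldots$.
\end{itemize}

\begin{corollary}\label{cor}
The following hold for both weak and strong capacities.
\begin{enumerate}
\item If $\lambda\ge1-4p$ then $C_{\rm det}(p,\lambda)=\Co(p)$. If
$\lambda<1-4p$ then $C_{\rm det}(p,\lambda)>\GV(p)$. If $\lambda<1$ then
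$C(p,\lambda)>\GV(p)$.
\item For each $p$, $\Cc(p)-C(p,\lambda)=\Theta(\lambda)$. For each $p>p_0$ and
small enough $\lambda$, this loss lies between $0.105\lambda$ and
$0.253\lambda$.
\item For $0<\e\le\lambda/8$,
\[
\frac{8}{\ln2}\cdot\frac{\e^2}{\lambda}\le C(\tfrac14-\e,\lambda)\le
O\Bigl(\frac{\e^2}{\lambda}\log\frac\lambda\e\Bigr).
\]
\item If $\Co=\GV$, then the lower bound of Theorem~\ref{the:det} is the capacity
for all $p,\lambda$, and that of Theorem~\ref{the:prob} is the capacity for
$p\le(1-\lambda)p_0+\lambda p_0'$.
\item If the lower bound of Theorem~\ref{the:prob} is tight for one
$\lambda\in(0,1)$ and all $p$, then $\Co(q)/\GV(q)\to1$ as $q\uparrow1/4$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) For $\lambda\ge1-4p$ the upper bound is $\Co(p)$, which is achievable with zero
error. For $0<z<1$, both entries of the minimum in (\ref{eq:dual}) exceed
$2/(1+z^2)$. Taking the $z$ that is optimal for $\lambda=1$ gives the strict
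inequalities.

2) Fixing $z$ at its optimum for $\lambda=0$ bounds the loss by $O(\lambda)$, and
by $\kappa\lambda$ when $p>p_0$. For the other direction, if $p\le p_0$ take
$p_1=p_2=p$ in the first upper bound of Theorem~\ref{the:prob}, and use
$\Co(p)<\Cb(p)$ (the Elias bound~\cite{vl}). If $p>p_0$, take $p_2=0.175$ in the
second. For small $\lambda$ we have $p_1\in[p_0,1/4]$, where $\Cc$ is affine, and
$\Cc(0.175)-\LP(0.175)>0.105$. Larger $\lambda$ follow by monotonicity.

3) Use the second case listed above for the lower bound, and $p_1=1/4$ in
$\Cc\mix\lambda\LP$ for the upper bound.

4) This follows from the two theorems and the first case listed above.

5) Apply Theorem~\ref{the:low} with $p_2=1/4-\e$ and $R$ approaching
$\lambda\Co(p_2)$, which is $O(\e^2\log\frac1\e)$. It gives
$\lambda\Co(\frac14-\e)\le C(\frac14-(1+o(1))\lambda\e,\lambda)$. By assumption
the right side is $(1+o(1))\lambda\GV(\frac14-\e)$.
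\end{IEEEproof}

\subsection{Outline of proof techniques}

Our attack inserts a {\em matching} step into babble-and-push~\cite{djls13}.
Calvin first flips bits at random, which leaves Bob with many plausible
codewords. He then uses his window to find one that is close to Alice's, and
pushes towards it as in~\cite{ljd}. Choosing the closest one could tell Bob which
of the two is genuine. Calvin therefore chooses by a maximum fractional matching
of Bob's posterior distribution, which treats the two symmetrically. The
unmatched words contain a code of large distance, and this limits their total
probability.

Against a deterministic code, wait-and-push shows that the first $(1-4p)n$ bits
nearly determine the message. Calvin can then predict the last $4pn$ bits, which
explains $\lambda'$.

Our probabilistic codes are the chunk-wise random codes of~\cite{cjl}, and we use
their observation that a short list fixed in the past is far from Alice's future
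chunks. The decoder is different. It compares candidates in pairs, as is common
for arbitrarily varying channels~\cite{ck}. A false candidate is scored against a
hybrid word, made of the received bits up to some time followed by Alice's bits
in Calvin's window. Once the score exceeds the rate, the candidate belongs to a
short list and further look-ahead cannot bring it closer. Our deterministic codes
let a few message bits play the role of the random bits, and are analyzed in two
steps as in~\cite{hl}.

\section{Proof of Theorem~\ref{the:det}}

We begin with the attack, in the generality needed for both theorems. Write bits
as $\pm1$. For $\bu,\bu'\in[-1,1]^j$ let $d(\bu,\bu')=(j-\ip{\bu}{\bu'})/2$. This
is the expected Hamming distance between independent words with means $\bu$ and
$\bu'$.

\begin{lemma}\label{lem:attack}
Fix $\tau\in[0,1]$, $q\in[0,1/2]$ and $\eta>0$. Let $n=t+W+S$ with
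$t=\tau n+O(1)$, and let
\[
S/2\le\Delta\le(2p-2\tau q-3\eta)n .
\]
Suppose that, along a sequence of $n$, each subset of
$\{\pm1\}^W\times[-1,1]^S$ with pairwise distances greater than $\Delta$ has size
at most $A=2^{(R-\tau\Cb(q)-\eta)n}$. Suppose also that Calvin sees the first
$t+W$ bits before he jams bit $t+1$, and sees each later bit before he jams it.
Then along this sequence every probabilistic code of rate $R$ has error
probability at least $\eta/4-o(1)$.
\end{lemma}

To describe the attack, let $\xi$ denote the first $t+W$ bits of $\bX$. Let
$P_\xi$ be the law of $M$ given $\xi$, and let $\bu_\xi$ be the mean of the last
$W+S$ bits given $\xi$. Say that $\xi,\xi'$ {\em overlap} if
$\sum_mP_\xi(m)P_{\xi'}(m)>\eta/2$. Join $\xi$ and $\xi'$ by an edge if they do
not overlap and $d(\bu_\xi,\bu_{\xi'})\le\Delta$. Loops are allowed.

Calvin flips each of the first $t$ bits independently with probability $q$,
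producing $\by^t$. For each value of $\by^t$, fix a symmetric non-negative
function $\pi(\xi,\xi')$ that is supported on edges, satisfies
$\sum_{\xi'}\pi(\xi,\xi')\le\Pr[\xi\,|\,\by^t]$ for all $\xi$, and has the largest
possible sum. Having seen $\xi$, Calvin selects $\xi'$ with probability
$\pi(\xi,\xi')/\Pr[\xi\,|\,\by^t]$. With the remaining probability he gives up.
He then draws $(M',\bX')$ from the law of $(M,\bX)$ given the prefix $\xi'$. At
each position $i>t$ with $X_i\ne X_i'$ he flips with probability $1/2$. He stops
if his budget runs out.

\begin{claim}\label{claim:match}
Calvin gives up with probability $o(1)$.
\end{claim}

\begin{IEEEproof}
Fix $\by^t$, and let $I$ be the set of $\xi$ whose constraint is slack. Calvin
can give up only if $\xi\in I$. By maximality of $\pi$, the set $I$ contains no
edge and no loop. Since $d(\bu_\xi,\bu_\xi)\le S/2\le\Delta$, each $\xi\in I$
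overlaps itself.

Let $I_0$ be a maximal subset of $I$ in which no two distinct elements overlap.
Its vectors $\bu_\xi$ have pairwise distances greater than $\Delta$, so
$|I_0|\le A$. Let $\mathcal L(\by^t)$ be the set of messages $m$ with
$P_{\xi_0}(m)\ge\eta/4$ for some $\xi_0\in I_0$. It has at most $4A/\eta$
elements. Each $\xi\in I$ overlaps some $\xi_0\in I_0$, and hence
$P_\xi(\mathcal L(\by^t))\ge\eta/4$. Given $\xi$, the message is independent of
$\by^t$. Therefore
\[
\Pr[M\in\mathcal L(\by^t)]\ge\tfrac\eta4\Pr[\xi\in I].
\]
With probability $1-o(1)$, the flip pattern on the first $t$ bits is one of
probability at most $2^{-tH(q)+\eta n/2}$. Summing over the $2^t$ values of
$\by^t$, the left side is thus at most
\[
o(1)+2^t\cdot\tfrac{4A}\eta\cdot2^{-Rn}\,2^{-tH(q)+\eta n/2}=o(1).
\]
\end{IEEEproof}

\begin{claim}
Bob errs with probability at least $\eta/4-o(1)$.
\end{claim}

\begin{IEEEproof}
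Let $E$ be the event that Calvin does not give up, that $M\ne M'$, and that
$\bX,\bX'$ differ in at most $\Delta+\eta n$ positions after $t$. Given
$(\xi,\xi')$, the pairs $(M,\bX)$ and $(M',\bX')$ are independent. The expected
number of such positions is at most $\Delta$, so by Markov's inequality the
distance condition holds with probability at least $\eta$. Also $M=M'$ has
probability at most $\eta/2$. By Claim~\ref{claim:match},
$\Pr[E]\ge\eta/2-o(1)$.

Ignore the budget for a moment. On $E$, the joint law of $(M,\bX)$, $(M',\bX')$
and the received word is unchanged when the two pairs are swapped. Bob's output
cannot equal both $M$ and $M'$, so the probability that $E$ occurs and he errs is
at least $\Pr[E]/2$. On $E$, Calvin makes at most
$\tau qn+(\Delta+\eta n)/2+\eta n\le pn$ flips, except with probability $o(1)$.
Imposing the budget therefore changes the bound by $o(1)$.
\end{IEEEproof}

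This proves Lemma~\ref{lem:attack}. We record the case $S=0$.

\begin{claim}\label{claim:end}
Let $0<\omega\le1$ and $R>(\Cb\mix\omega\Co)(p)$. If Calvin knows all of $\bX$
while jamming the last $\lfloor\omega n\rfloor$ bits, the attack causes an error
with probability bounded away from zero for infinitely many $n$.
\end{claim}

\begin{IEEEproof}
By continuity there are $p_1,p_2$ with $(1-\omega)p_1+\omega p_2<p$ and
$(1-\omega)\Cb(p_1)+\omega\Co(p_2)<R$. Take $W=\lfloor\omega n\rfloor$, $S=0$,
$\tau=1-\omega$, $q=p_1$, $\Delta=2p_2W$ and $\eta$ small. As $W$ takes every
large integer value, the $\liminf$ defining $\Co(p_2)$ is approached along a
sequence of $n$, and Lemma~\ref{lem:attack} applies.
\end{IEEEproof}

\subsection{The upper bound}

Consider deterministic codes of rate $R$ with error probability tending to zero.
Fix $0<\eta<2p$ and put $L=\lceil2/\eta\rceil+1$. The {\em class} of a message
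consists of the messages whose codewords have the same first $(1-4p+\eta)n$ bits.
The next claim is the wait-and-push argument of~\cite{ljd}.

\begin{claim}\label{claim:class}
With probability $1-o(1)$, the class of $M$ has fewer than $L$ elements.
\end{claim}

\begin{IEEEproof}
By Plotkin's averaging argument~\cite{vl}, any $L$ messages in one class include
two whose codewords are at distance at most
$\frac{L}{2(L-1)}(4p-\eta)n\le(2p-\eta/4)n$. So in a class of size at least $L$,
a uniform pair of distinct messages is this close with probability at least
$2/L^2$. Let Calvin leave the prefix untouched, select another message of the
class uniformly, and flip each differing bit with probability $1/2$. For a close
pair he stays within budget with probability $1-o(1)$. By symmetry, Bob errs with
probability at least $\Pr[\text{class size}\ge L]/L^2-o(1)$.
\end{IEEEproof}

Let $\omega=\min\{1,\lambda+4p-2\eta\}$. Calvin knows the class of $M$ by the time
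he reaches the last $\lfloor\omega n\rfloor$ bits. He guesses $M$ uniformly from
the class and runs the attack of Claim~\ref{claim:end} as if the guess were
right. For each message in a class of size below $L$, the guess is right with
probability at least $1/L$, independently of his other random choices. So if that
attack causes an error with probability $c$, he causes one with probability at
least $(c-o(1))/L$. Hence $R\le(\Cb\mix\omega\Co)(p)$. Now let $\eta\to0$.

\subsection{The lower bound}

For a set $J$ of positions let $d_J$ be the Hamming distance on $J$, and define
the {\em score}
\[
s_J(\bx,\bz)=\frac{|J|}n\Bigl(1-H\bigl(d_J(\bx,\bz)/|J|\bigr)\Bigr).
\]
If $\bx$ is uniform and $J_1,\dots,J_k$ are disjoint, the bound
$\binom ji\le2^{jH(i/j)}$ gives
\begin{equation}\label{eq:types}
\Pr\Bigl[\sum_is_{J_i}(\bx,\bz)\ge b\Bigr]\le(n+1)^k2^{-bn}.
\end{equation}

If $\lambda'=1$, GV codes suffice. Otherwise let
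$R<(\Cb\mix{\lambda'}\GV)(p)$. Choose $\eta>0$ and then $\gamma>0$ so that
$\omega=\lambda+4p+\eta<1$ and
\begin{align}
R+3\gamma&<(\Cb\mix\omega\GV)(p),\label{eq:gap}\\
4\gamma&\le(4p+\eta)\bigl(1-H(\tfrac{2p}{4p+\eta})\bigr).\label{eq:gamma}
\end{align}
Split the block into consecutive parts $J_1,J_2,J_3$ of lengths $(1-\omega)n$,
$\lambda n$ and $(4p+\eta)n$. A message is a pair
$(m,r)\in[2^{Rn}]\times[2^{\gamma n/2}]$. On $J_1\cup J_2$, the codeword
$\bx(m,r)$ is a uniform word drawn independently for each $m$. On $J_3$, it is a
uniform word drawn independently for each $(m,r)$.

For a word $\bz$ on $J_1\cup J_2$, let
$b(m',\bz)=s_{J_1}(\bx(m',r'),\bz)+s_{J_2}(\bx(m',r'),\bz)$, which does not depend
on $r'$. Call $r$ {\em bad} for $(m,\bz)$ if some $m'\ne m$ and $r'$ satisfy
\[
s_{J_3}(\bx(m,r),\bx(m',r'))\ge(R-b(m',\bz))^++3\gamma .
\]

\begin{claim}\label{claim:detcode}
For large $n$ there is a code with the following properties. For every $(m,\bz)$,
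at most $2^{\gamma n/4}$ values of $r$ are bad. For all but a $2^{-\gamma n}$
fraction of the messages $(m,r)$, we have $d(\bx(m,r),\bx(m,r'))>2pn$ for all
$r'\ne r$.
\end{claim}

\begin{IEEEproof}
The score $b(m',\bz)$ takes at most $(n+1)^2$ values. By (\ref{eq:types}) and the
Chernoff bound, each value $b$ is taken by at most $2^{((R-b)^++\gamma)n}$ indices
$m'$, except with doubly exponentially small probability. Assume this, and
condition on everything but the third parts of the codewords $\bx(m,\cdot)$. The
values of $r$ are then bad independently, each with probability at most
$(n+1)^32^{(\gamma+\gamma/2-3\gamma)n}\le2^{-\gamma n}$. So
$j=\lceil2^{\gamma n/4}\rceil$ of them are bad with probability at most
$2^{-j\gamma n/2}$. A union bound over $(m,\bz)$ gives the first property with
probability $1-o(1)$.

By (\ref{eq:gamma}), a given message violates the distance condition with
probability at most $2^{-3\gamma n}$. Markov's inequality gives the second
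property with probability $1-o(1)$.
\end{IEEEproof}

Among the codewords within distance $pn$ of $\by$, Bob selects one that is
closest to $\by$ on $J_1$.

Suppose Alice sends $\bx=\bx(m,r)$. Let $\bz$ equal $\by$ on $J_1$ and $\bx$ on
$J_2$. Calvin sees nothing of $J_3$ while jamming $J_1$, so $(m,\bz)$ is
independent of $r$. Except with exponentially small probability, then, $r$ is not
bad for $(m,\bz)$ and $(m,r)$ satisfies the distance condition.

Assume this, and suppose Bob selects $\bx'=\bx(m',r')$ with $(m',r')\ne(m,r)$.
Then $d(\bx,\bx')\le2pn$. So $m'\ne m$, and $s_{J_3}(\bx,\bx')\ge4\gamma$ by
(\ref{eq:gamma}). Since $r$ is not bad, $R-b(m',\bz)$ is positive and
\[
s_{J_1}(\bx',\by)+s_{J_2}(\bx',\bx)+s_{J_3}(\bx',\bx)<R+3\gamma .
\]
Let $p_1$ be the relative distance of $\bx'$ and $\by$ on $J_1$, and $2p_2$ that
of $\bx'$ and $\bx$ on $J_2\cup J_3$, each capped at $1/2$. By convexity the left
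side is at least $(1-\omega)\Cb(p_1)+\omega\GV(p_2)$. By Bob's rule
$d_{J_1}(\bx,\by)\ge d_{J_1}(\bx',\by)$, so the triangle inequality gives
\[
2pn\ge d(\bx,\by)+d(\bx',\by)\ge2(1-\omega)p_1n+2\omega p_2n .
\]
This contradicts (\ref{eq:gap}). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:prob}}

\subsection{The upper bounds}

For $\lambda=0$ the bounds are those of~\cite{djls13}, so let $\lambda>0$. The
first bound is Claim~\ref{claim:end} with $\omega=\lambda$.

For the second, Calvin's window ends before the block does. Two codewords that
are close in the window might be unusually far apart after it, so a bound on
$\Co$ is not enough. We show that the linear programming bound tolerates a real
tail. The proof adapts the eigenvalue method of Friedman and Tillich~\cite{ft}
and of Navon and Samorodnitsky~\cite{ns}.

\begin{lemma}\label{lem:lp}
Fix $0<\rho<1/2$ and $\theta<2\sqrt{\rho(1-\rho)}$. For large $W$ and any $S$, a
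subset of $\{\pm1\}^W\times[-1,1]^S$ with pairwise inner products at most
$\theta W$ has size at most $(W+S+1)2^{H(\rho)W}$.
\end{lemma}

\begin{IEEEproof}
The subgraph of the cube $\{0,1\}^W$ induced by the ball of radius $\rho W$ has
largest adjacency eigenvalue
$\Lambda\ge(2\sqrt{\rho(1-\rho)}-o(1))W$~\cite{ft,ns}. For large $W$ we have
$\Lambda\ge\theta W+1$. Let $f\ge0$ be a corresponding eigenvector, extended by
zero and scaled to have sum one. Then $\sum_{b\sim a}f(b)\ge\Lambda f(a)$ at every
vertex $a$ of the cube.

Write the given vectors as $\bu_i=({\bf w}_i,{\bf v}_i)$, $i\in[A]$, with
${\bf w}_i\in\{\pm1\}^W$. With $\chi_a({\bf w})=\prod_{l:a_l=1}w_l$, define
\[
\Phi_{ij}=\sum_af(a)\chi_a({\bf w}_i)\chi_a({\bf w}_j).
\]
This matrix is positive semidefinite, has unit diagonal, and has rank at most
$2^{H(\rho)W}$. Multiplying its entries by $\ip{{\bf w}_i}{{\bf w}_j}$ replaces
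$f(a)$ by $\sum_{b\sim a}f(b)$. Hence the matrix with entries
$(\ip{{\bf w}_i}{{\bf w}_j}-\Lambda)\Phi_{ij}$ is positive semidefinite. By the
Schur product theorem, so is the matrix with entries
$\ip{{\bf v}_i}{{\bf v}_j}\Phi_{ij}$. Taking the inner product of their sum with
$\Phi$,
\[
0\le\sum_{i,j}(\ip{\bu_i}{\bu_j}-\Lambda)\Phi_{ij}^2
\le(W+S)A-\sum_{i\ne j}\Phi_{ij}^2 .
\]
On the other hand,
$\sum_{i,j}\Phi_{ij}^2\ge({\rm tr}\,\Phi)^2/{\rm rank}\,\Phi\ge A^22^{-H(\rho)W}$.
The two inequalities give the lemma.
\end{IEEEproof}

Let $R>(\Cc\mix\lambda\LP)(p)$. By continuity there are $\tau\le1-\lambda$,
$q\le1/2$ and $p_2\in(0,1/4)$ with
\[
\tau q+\lambda p_2+\tfrac{1-\tau-\lambda}4<p,\qquad
\tau\Cb(q)+\lambda\LP(p_2)<R .
\]
Take $t=\lfloor\tau n\rfloor$, $W=\lfloor\lambda n\rfloor$ and
$\Delta=S/2+2p_2W$. A distance greater than $\Delta$ means an inner product less
than $(1-4p_2)W$. So Lemma~\ref{lem:lp} applies with any $\rho$ slightly larger
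than $\frac12-\sqrt{2p_2(1-2p_2)}$. For small $\eta$ the hypotheses of
Lemma~\ref{lem:attack} hold, and $R$ is not weakly achievable.

\subsection{The lower bound}

Let $0<R<(\Cc\mix\lambda\GV)(p)$. Choose a large integer $k$ and a small $\eta>0$
so that, with $a=\lceil\lambda k\rceil$ and $\omega=a/k$,
\begin{equation}\label{eq:gap2}
R+\eta+2/k<(\Cc\mix\omega\GV)(p+\eta).
\end{equation}
Fix $0<\sigma\le\eta^2/(3k)$. Divide the block into $k$ {\em chunks} of length
$\ell=n/k$. For each chunk $j$, message $m$ and {\em seed} $r\in[2^{\sigma n}]$,
draw an independent uniform word $\bx_j(m,r)$. To send $m$, Alice picks
independent uniform seeds $r_1,\dots,r_k$ and transmits
$\bx_1(m,r_1),\dots,\bx_k(m,r_k)$. We call any such word an {\em encoding} of
$m$. For a set $I$ of chunks, $\Sigma_I(\bx,\bz)$ denotes the sum of the scores of
the individual chunks in $I$.

\begin{claim}\label{claim:code}
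With probability $1-o(1)$ the code has these properties.
\begin{enumerate}
\item[(a)] For each $h\le k$ and each word $\bz$ of $h$ chunks, at most
$L=\lceil4/\eta\rceil$ messages have an encoding $\bx'$ with
$\Sigma_{[h]}(\bx',\bz)\ge R+\eta$.
\item[(b)] For each $j$ and $m\ne m'$, all but a $2^{-\sigma n/2}$ fraction of the
seeds $r$ satisfy $d(\bx_j(m,r),\bx_j(m',r'))\ge(\frac12-\eta)\ell$ for all $r'$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
(a) Fix $\bz$. By (\ref{eq:types}), the messages have such an encoding
independently, each with probability at most $(n+1)^k2^{(k\sigma-R-\eta)n}$. As
$k\sigma\le\eta/2$, the probability that $L+1$ of them do is at most $2^{-2n}$ for
large $n$. There are fewer than $2^{n+1}$ words $\bz$.

(b) Given the words $\bx_j(m',\cdot)$, the seeds $r$ fail independently. By
Hoeffding's inequality each fails with probability at most
$2^{\sigma n}e^{-2\eta^2\ell}\le2^{-2\sigma n}$. So
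$i=\lceil2^{\sigma n/2}\rceil$ of them fail with probability at most
$2^{-i\sigma n}$, and a union bound over $j,m,m'$ applies.
\end{IEEEproof}

Fix such a code. A {\em candidate} is an encoding within distance $pn$ of $\by$.
For an integer $t$ with $-a\le t\le k-a$, let $t^+=\max\{t,0\}$. For candidates
$\bx,\bx'$ of different messages define
\[
\phi_t(\bx|\bx')=\Sigma_{[t^+]}(\bx,\by)+\Sigma_{[t+a]\setminus[t^+]}(\bx,\bx').
\]
Note that $\phi_{-a}=0$ and $\phi_t\le\phi_{t-1}+2/k$. Let $T(\bx|\bx')$ be the
least $t$ with $\phi_t(\bx|\bx')\ge R+\eta$, or $\infty$ if there is none. Say
that $\bx$ {\em beats} $\bx'$ if $T(\bx|\bx')<T(\bx'|\bx)$. Bob looks for a
candidate that beats all candidates of other messages, and outputs its message.
At most one message can qualify.

Let Alice send the encoding $\bx$ of a fixed message $m$.

\begin{claim}\label{claim:future}
Except with probability at most $(k+1)kL2^{-\sigma n/2}$, the following holds for
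all $t$ and all candidates $\bx'$ of other messages. If
$\phi_t(\bx'|\bx)\ge R+\eta$, then $\bx$ and $\bx'$ are at distance at least
$(\frac12-\eta)\ell$ on every chunk $j>t+a$.
\end{claim}

\begin{IEEEproof}
Let $\bz$ be the word of $t+a$ chunks that equals $\by$ on the first $t^+$ chunks
and $\bx$ on the others. Then $\phi_t(\bx'|\bx)=\Sigma_{[t+a]}(\bx',\bz)$. Calvin
looks at most $a$ chunks ahead, so $\bz$ is independent of the seeds $r_j$ with
$j>t+a$. By property (a), $\bz$ determines a list of at most $L$ messages that
contains the message of $\bx'$. Apply property (b) to each listed message other
than $m$ and each $j>t+a$, and sum over the $k+1$ values of $t$.
\end{IEEEproof}

\begin{claim}
If the conclusion of Claim~\ref{claim:future} holds, then $\bx$ beats every
candidate $\bx'$ of another message.
\end{claim}

\begin{IEEEproof}
Suppose that $T(\bx'|\bx)\le T(\bx|\bx')$, and put $t=\min\{T(\bx'|\bx),k-a\}$.
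Neither score reaches $R+\eta$ before time $t$, so both $\phi_t(\bx|\bx')$ and
$\phi_t(\bx'|\bx)$ are below $R+\eta+2/k$.

Let $\tau=t^+/k\le1-\omega$ and $w=(t+a-t^+)/k\le\omega$. Let $q$ be the average
of the relative distances of $\bx$ and $\bx'$ from $\by$ on the first $t^+$
chunks. Let $\delta$ be the relative distance of $\bx$ and $\bx'$ on the next $wk$
chunks. Cap $q$ and $\delta$ at $1/2$, and set them to $1/2$ if the range is
empty. Averaging the two scores and using convexity,
\[
\tau\Cb(q)+w\GV(\delta/2)<R+\eta+2/k .
\]
If any chunks remain after $t+a$, then $t=T(\bx'|\bx)$ and
Claim~\ref{claim:future} applies to them. Since
$2pn\ge d(\bx,\by)+d(\bx',\by)$, the triangle inequality gives
\[
p+\eta\ge\tau q+w\delta/2+(1-\tau-w)/4 .
\]
Choose $p_1,p_2\in[0,1/2]$ with
\begin{align*}
(1-\omega)p_1&=\tau q+(1-\omega-\tau)/4,\\
\omega p_2&=w\delta/2+(\omega-w)/4 .
\end{align*}
Then $(1-\omega)p_1+\omega p_2\le p+\eta$. By the definition of $\Cc$ we have
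$(1-\omega)\Cc(p_1)\le\tau\Cb(q)$. By convexity and $\GV(1/4)=0$ we have
$\omega\GV(p_2)\le w\GV(\delta/2)$. This contradicts (\ref{eq:gap2}).
\end{IEEEproof}

Thus every message is decoded with exponentially small error probability.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:low}}

Keep the notation $k,\eta,\sigma,a,\omega$ of the last section, with $k$ large,
$\eta$ small and $(R+k\sigma)\ln2<R$. We measure positions and distances in
fractions of $n$. Replace the first $a$ chunks by a deterministic code with
$2^{Rn}$ words and relative distance greater than $2p_2$, and permute its
coordinates at random. The later chunks are drawn as before and satisfy property
(b) of Claim~\ref{claim:code}. Put $d_0=2\omega p_2+(1-\omega)/2$. Since
$\Co(p_2)>0$, we have $p_2<1/4$ and $d_0\le1/2$.

With probability $1-o(1)$, any two encodings of different messages also satisfy
the following.
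\begin{itemize}
\item For each chunk boundary $s\le\omega$, their distance on $[0,s]$ is within
$\sqrt{Rs}$ of $s/\omega$ times their distance on $[0,\omega]$.
\item On each interval of later chunks, of length $s$, their distance is at least
$s/2-\sqrt{Rs}$.
\end{itemize}
Indeed, by Hoeffding's inequality for sampling with or without
replacement~\cite{hoeffding}, each event fails with probability at most
$2e^{-2Rn}$, and there are at most $2^{2(R+k\sigma)n}$ pairs. Fix such a code.

Let $s_0$ be the first chunk boundary that is at least $2500R$. For each boundary
$s\ge s_0$, encodings of different messages are at distance at least
$0.49s-\sqrt{Rs}\ge0.47s$ on $[0,s]$. By the Johnson bound~\cite{vl}, a ball of
radius $0.3s$ on $[0,s]$ contains encodings of at most $0.47/(0.47-0.42)<10$
messages.

For a candidate $\bx'$, let $T(\bx')$ be the first boundary $s\ge s_0$ such that
$\bx'$ is within $0.3s$ of $\by$ on $[0,s]$. It exists because $p<0.3$. Bob
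outputs the message of a candidate with the least $T$.

Suppose Alice sends $\bx$, and a candidate $\bx'$ of another message has
$s'=T(\bx')\le T(\bx)$. Its message is among fewer than ten determined by $\by$ on
$[0,s']$. As in Claim~\ref{claim:future}, except with exponentially small
probability, $\bx$ and $\bx'$ then have relative distance at least $\frac12-\eta$
on every chunk after $s'+\omega$.

If $s'=s_0$, this gives $2p\ge d_0-\sqrt{Rs_0}-\eta$.

If $s'>s_0$, put $s=s'-1/k$. Both words are at distance more than $0.3s$ from
$\by$ on $[0,s]$. The random chunks in $(s,s'+\omega]$ have total length at most
$s'$, so the two words are at distance at least $d_0-s/2-2\sqrt{Rs'}-\eta$ on
$(s,1]$. Since $s'\le2s$ and $s\ge2500R$,
\[
2p\ge d_0+0.1s-2\sqrt{2Rs}-\eta\ge d_0-\eta .
\]

As $k\to\infty$ we have $\omega\to\lambda$ and $\sqrt{Rs_0}\to50R$. So for large
$k$ and small $\eta$, both cases contradict the assumption on $p$.
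\hfill$\blacksquare$

\section{Conclusions}

We have bounded the capacity of the binary channel with a look-ahead adversary
over the whole range from causal to omniscient jamming. In our bounds a
look-ahead of $\lambda n$ bits acts as a single omniscient stretch of that length,
and an encoder without private randomness concedes $4pn$ bits more.

Two questions remain. For probabilistic codes and
$p>(1-\lambda)p_0+\lambda p_0'$, our bounds need not meet even if the GV bound is
tight. The missing step is to show that the real tails in Lemma~\ref{lem:lp}
cannot raise the optimal rate of a binary code. That would replace $\LP$ by $\Co$
in Theorem~\ref{the:prob}.

Second, Theorem~\ref{the:low} uses optimal codes only when the rate is small
compared with $\lambda$. When $\lambda$ is small compared with the rate, the
codewords that compete in Calvin's window are selected by his own random flips.
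We do not know whether any code can beat (\ref{eq:dual}) to first order in
$\lambda$, even if the GV bound is not tight.

\begin{thebibliography}{99}

\bibitem{gilbert}
E.~N. Gilbert, ``A comparison of signalling alphabets,'' {\em Bell Syst. Tech.
J.}, vol.~31, 1952.

\bibitem{varshamov}
R.~R. Varshamov, ``Estimate of the number of signals in error correcting codes,''
{\em Dokl. Akad. Nauk SSSR}, vol.~117, 1957.

\bibitem{ljd}
M.~Langberg, S.~Jaggi, and B.~K. Dey, ``Binary causal-adversary channels,'' in
{\em Proc. ISIT}, 2009. arXiv:0901.1853.

\bibitem{djls13}
B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``Upper bounds on the
capacity of binary channels with causal adversaries,'' {\em IEEE Trans. Inf.
Theory}, vol.~59, 2013. arXiv: 1204.2587.

\bibitem{cjl}
Z.~Chen, S.~Jaggi, and M.~Langberg, ``A characterization of the capacity of online
(causal) binary channels,'' in {\em Proc. STOC}, 2015. arXiv:1412.6376.

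\bibitem{hl}
I.~Haviv and M.~Langberg, ``Beating the Gilbert--Varshamov bound for online
channels,'' in {\em Proc. ISIT}, 2011.

\bibitem{bs}
R.~Bassily and A.~Smith, ``Causal erasure channels,'' in {\em Proc. SODA}, 2014.

\bibitem{survey}
B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate, and Y.~Zhang, ``Codes for
adversaries: Between worst-case and average-case jamming,'' {\em Found. Trends
Commun. Inf. Theory}, vol.~21, no.~3--4, pp.~300--588, 2024.

\bibitem{djls16}
B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``The benefit of a 1-bit
jump-start, and the necessity of stochastic encoding, in jamming channels,''
arXiv:1602.02384, 2016.

\bibitem{mrrw}
R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on
the rate of a code via the Delsarte--MacWilliams inequalities,'' {\em IEEE Trans.
Inf. Theory}, vol.~23, 1977.

\bibitem{vl}
J.~H. van Lint, {\em Introduction to Coding Theory}, 3rd ed. Springer, 1999.

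\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, ``On the capacity of the arbitrarily varying channel
for maximum probability of error,'' {\em Z. Wahrsch. Verw. Gebiete}, vol.~57,
1981.

\bibitem{ft}
J.~Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and
error-correcting codes,'' {\em SIAM J. Discrete Math.}, vol.~19, 2005.

\bibitem{ns}
M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes via a
covering argument,'' {\em Discrete Comput. Geom.}, vol.~41, 2009.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,''
{\em J. Amer. Statist. Assoc.}, vol.~58, 1963.

\end{thebibliography}

\end{document}
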